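\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}

\title{Squares and Reflections: A Direct Approach to\\ Invariant Kernels and Equivariant Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Neural Fourier Transform of Koyama, Fukumizu, Hayashi and Miyato rests on a correspondence between invariant kernels and linear equivariant features. The usual proof constructs a Hilbert space by completion, extends isometries from a dense subspace, and integrates against Haar measure. We give a proof that needs none of these constructions. The feature is read off from a maximal sum of squares, and one reflection gives both its uniqueness and the latent action. For a compact group, a minimality argument with a finite average gives the invariant inner product. Each of the three steps is proved in one or two paragraphs.
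\end{abstract}

\section{Introduction}

A symmetry of data often acts nonlinearly on what is observed. To apply Fourier analysis to such data, one first looks for an encoder that turns the action into a linear one. This is the idea of the Neural Fourier Transform (NFT) of Koyama et al.\ \cite{NFT}. Their main theorem \cite[Thm 4.1 and Appendix C.2]{NFT} says that such encoders exist exactly when invariant kernels do, and that the kernels classify them.

Their proof works in the reproducing kernel Hilbert space (RKHS) and quotes the unitarizability of representations of compact groups. The shortest earlier route that we know is classical: the Gelfand--Naimark--Segal (GNS) construction for kernels \cite{PS,BHV}, followed by Haar averaging. Both routes leave much of the work to general constructions. Nor can one fairly shorten them by quoting the Moore--Aronszajn theorem or unitarizability, since the existence of a feature map and unitarizability are both special cases of the statement to be proved.

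We prove the theorem directly, in three independent steps.
\begin{itemize}
\item \emph{Existence.} A maximal sum of squares below a kernel equals the kernel. The functions that are squared are the coordinates of the encoder (Lemma \ref{lem:squares}).
\item \emph{Uniqueness.} Two encoders with the same kernel are exchanged by a reflection. Applied to an encoder and its translate, this also produces the latent action (Lemma \ref{lem:reflection}).
\item \emph{Unitarization.} For a compact group, a quadratic form whose orbit maxima cannot be lowered by averaging is invariant (Lemma \ref{lem:unitary}).
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

Throughout, a group $G$ acts on a set $\cX$ by $(g,x)\mapsto g\circ x$. Kernels are real, as in \cite{NFT}, and so are vector spaces. No countability or separability is assumed.

\textbf{Kernels.} Let $F$ be the space of finitely supported functions on $\cX$, with each point identified with its indicator. Functions on $\cX$ extend linearly to $F$, and functions on $\cX\times\cX$ extend bilinearly. A \emph{kernel} is a symmetric $K:\cX\times\cX\to\R$ with $K(a,a)\ge0$ for all $a\in F$. It is \emph{invariant} if $K(g\circ x,g\circ y)=K(x,y)$ for all $g,x,y$. Two kernels $K,K'$ are \emph{equivalent} if $cK-K'$ and $cK'-K$ are kernels for some $c>0$.

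\textbf{Features.} A map $\Phi$ from $\cX$ to a Hilbert space $V$ has the kernel
\[
K_\Phi(x,y)=\langle\Phi(x),\Phi(y)\rangle .
\]
We call $\Phi$ \emph{spanning} if $V$ is the closed span of its values. This can always be arranged by shrinking $V$. A \emph{feature} is a spanning map together with a representation $M$ of $G$ by bounded operators on $V$ such that
\[
\Phi(g\circ x)=M(g)\Phi(x).
\]
A \emph{$G$-isomorphism} of features is a bounded linear map $T:V\to V'$ with bounded inverse such that $T\Phi=\Phi'$. It satisfies $TM(g)=M'(g)T$, because the two sides agree on $\Phi(\cX)$. A feature is \emph{unitary} if every $M(g)$ is, and \emph{unitarizable} if it is $G$-isomorphic to a unitary feature.

If $G$ is a topological group, a feature is \emph{continuous} if every map $g\mapsto M(g)v$ is continuous. A kernel is \emph{orbit-continuous} if every map $g\mapsto K(g\circ x,y)$ is continuous.

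The word \emph{non-trivial} is not defined in \cite{NFT}. For a map on $\cX$ it may be read as ``not zero'', ``not constant'' or ``not constant on some orbit''; our proof covers each reading. A kernel is non-trivial if the map $x\mapsto K(x,\cdot)$ is.

\textbf{The matrix case as a guide.} A positive semidefinite matrix can be written as a Gram matrix by subtracting squares until nothing remains; this is Cholesky's method. Two vectors $u,v$ of equal length are exchanged by a reflection, because $u+v\perp u-v$; this is Householder's. The first two steps of the proof carry these facts over to an arbitrary set.

\section{Theory}\label{sec:theory}

\textbf{Existence and uniqueness:} We state the theorem of \cite{NFT} with its equivalence relations written out.

\begin{theorem}\label{thm:main}
Let a group $G$ act on a set $\cX$.
\begin{enumerate}
\item[(a)] There is a non-trivial equivariant map from $\cX$ to some vector space with a linear action if and only if there is a non-trivial invariant kernel on $\cX$.
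\item[(b)] The map $\Phi\mapsto K_\Phi$ is a bijection from unitary features, up to unitary $G$-isomorphism, onto invariant kernels.
\item[(c)] It induces a bijection from unitarizable features, up to $G$-isomorphism, onto invariant kernels, up to equivalence.
\item[(d)] If $G$ is compact, every continuous feature is unitarizable, and the bijection in (c) matches continuous features with orbit-continuous kernels.
\end{enumerate}
These bijections preserve non-triviality in both directions.
\end{theorem}

The proof is in Appendix \ref{sec:proofs}. Parts (a)--(c) use only the Cauchy--Schwarz inequality, Zorn's lemma, the Hilbert space $\ell^2(S)$, and orthogonal projection onto a closed subspace. Part (d) uses two more facts: a product of compact intervals is compact (Tychonoff), and a pointwise bounded family of bounded operators on a Hilbert space is bounded in norm (uniform boundedness).

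\textbf{Recovering the RKHS:} The model of the latent space used in \cite{NFT} follows at once. For a unitary feature with kernel $K$, put $(Jv)(x)=\langle v,\Phi(x)\rangle$. The linear map $J$ is injective because $\Phi$ is spanning, and
\begin{equation}\label{eq:J}
J\Phi(x)=K(x,\cdot),\qquad (JM(g)v)(x)=(Jv)(g^{-1}\circ x).
\end{equation}
Thus $JV$, with the inner product carried over from $V$, is a Hilbert space of functions with reproducing kernel $K$, on which $G$ acts by translation. So every unitarizable feature is $G$-isomorphic to an RKHS feature $x\mapsto K(x,\cdot)$. By (c), two invariant kernels are equivalent exactly when their RKHS features are $G$-isomorphic.

\section{Related works and discussions}

The correspondence itself is classical. Feature maps for kernels go back to Moore, Kolmogorov and Aronszajn \cite{Aronszajn}, and the invariant version is in Parthasarathy and Schmidt \cite{PS}. Bekka, de la Harpe and Valette \cite[Thm C.1.4]{BHV} give a concise account of the GNS construction. Gheondea \cite{Gheondea} has recently extended the invariant theory to semigroupoids, still by quotient and completion. The table compares the classical proof with ours.

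\begin{center}\small
\begin{tabular}{p{2.4cm}p{6.2cm}p{4.9cm}}
\toprule
Step & Classical proof & This paper\\
\midrule
Latent space & Divide $F$ by the null vectors, check that the form descends, and complete. & Evaluate a maximal set of functions.\\[3pt]
Uniqueness and action & Define a map on finite sums, check that it is well defined and isometric, extend it, and check that it is onto. & Restrict a reflection.\\[3pt]
Compact groups & Construct Haar measure, then integrate the inner product. & Compare a minimal form with one finite average.\\
\bottomrule
\end{tabular}
\end{center}

A reader who takes completion, extension and Haar measure as given will find the classical proof short too. The simplification is that our argument is short without them. The largest saving is in the last row, where the construction of an invariant integral disappears.

Each step adapts an older idea. Lemma \ref{lem:squares} is Cholesky's subtraction of squares, with maximality in place of pivoting. Tian \cite{Tian} also expands kernels by repeated rank-one subtraction, but inside an RKHS that is already available. Lemma \ref{lem:reflection} uses Householder's reflection \cite{Householder}, whose block form for matrices is studied in \cite{SP}. In Lemma \ref{lem:unitary}, lowering a maximum by averaging finitely many translates is the device with which von Neumann \cite{vN} begins his construction of Haar measure. Choosing a minimal object is familiar from proofs of Kakutani's fixed point theorem \cite[Ch.\ 5]{Rudin}. Combining the two on quadratic forms spares us the proof that a mean is unique and linear. Finally, the criterion in (c) is a form of Aronszajn's inclusion theorem \cite{Aronszajn}, which we prove by the standard ``lurking isometry'' argument. Our contribution is the short proof assembled from these ideas.

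\section{Limitations}

Our proof uses the axiom of choice, which the GNS construction can largely avoid, and it gives no training algorithm.

The spanning and unitarizability assumptions in (b) and (c) are those of the formal statement in \cite[Appendix C.2]{NFT}. Continuity in (d) is the usual convention for representations of a compact group, and the unitarizability result quoted in \cite{NFT} needs it too. Indeed, take a non-zero $\mathbb{Q}$-linear map $\lambda:\R\to\R$ with $\lambda(1)=0$. Then $\Phi=M=e^\lambda$ is a feature on $\cX=G=\R/\mathbb{Z}$ that is not unitarizable.

Uniqueness holds for a given kernel, not across all kernels. The corollary at the end of \cite[Appendix C.2]{NFT} goes beyond the theorem and asserts that any two invertible equivariant encoders have isomorphic latent spaces. If invertible means having a decoder, as in NFT, this is false. For the unit circle acting on itself, $z\mapsto z$ and $z\mapsto(z,z^2)$ are injective unitary features of real dimensions $2$ and $4$.

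\begin{thebibliography}{99}\small
\bibitem{Aronszajn} N. Aronszajn. Theory of reproducing kernels. \emph{Trans. Amer. Math. Soc.} 68:337--404, 1950.
\bibitem{BHV} B. Bekka, P. de la Harpe and A. Valette. \emph{Kazhdan's Property (T)}. Cambridge University Press, 2008.
\bibitem{Gheondea} A. Gheondea. Localised operator valued kernels invariant under actions of $*$-semigroupoids. arXiv:2602.17292, 2026.
\bibitem{Householder} A. S. Householder. Unitary triangularization of a nonsymmetric matrix. \emph{J. ACM} 5:339--342, 1958.
\bibitem{NFT} M. Koyama, K. Fukumizu, K. Hayashi and T. Miyato. Neural Fourier Transform: A general approach to equivariant representation learning. arXiv:2305.18484, 2023.
\bibitem{vN} J. von Neumann. Zum Haarschen Ma\ss{} in topologischen Gruppen. \emph{Compositio Math.} 1:106--114, 1935.
\bibitem{PS} K. R. Parthasarathy and K. Schmidt. \emph{Positive Definite Kernels, Continuous Tensor Products, and Central Limit Theorems of Probability Theory}. Lecture Notes in Math. 272, Springer, 1972.
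\bibitem{Rudin} W. Rudin. \emph{Functional Analysis}, 2nd edition. McGraw-Hill, 1991.
\bibitem{SP} R. Schreiber and B. Parlett. Block reflectors: Theory and computation. \emph{SIAM J. Numer. Anal.} 25:189--205, 1988.
\bibitem{Tian} J. Tian. Residual-weighted decomposition of positive operators. arXiv:2512.00167, 2025.
\end{thebibliography}

\appendix
\section{Proof of the theorem in Sec \ref{sec:theory}}\label{sec:proofs}

\subsection{Existence}

We first realize a kernel by a map, without reference to the group. A sum of non-negative terms means the supremum of its finite subsums.

\begin{lemma}\label{lem:squares}
Every kernel $K$ equals $K_\Phi$ for some spanning map $\Phi$.
\end{lemma}
\begin{proof}
Consider the sets $S$ of functions $\cX\to\R$ such that
\[
\sum_{f\in S}f(a)^2\le K(a,a)\qquad\text{for all }a\in F.
\]
The empty set qualifies, and the condition depends only on the finite subsets of $S$. So Zorn's lemma gives a maximal $S$. Put $\Phi(x)=(f(x))_{f\in S}\in\ell^2(S)$. The inequality says that $R=K-K_\Phi$ is a kernel.

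Fix $x,y\in\cX$. For every sufficiently small $t>0$, Cauchy--Schwarz gives
\[
\bigl(tR(x,a)\bigr)^2\le t^2R(x,x)R(a,a)\le R(a,a)\qquad\text{for all }a\in F,
\]
so $tR(x,\cdot)\in S$ by maximality. All the numbers $tR(x,y)$ therefore occur as coordinates of $\Phi(y)$. A square-summable family takes only countably many values, so $R(x,y)=0$. Finally, replace $\ell^2(S)$ by the closed span of $\Phi(\cX)$.
\end{proof}

\subsection{Uniqueness}

The next lemma supplies both the isomorphisms and the operators $M(g)$.

\begin{lemma}\label{lem:reflection}
If spanning maps $\Phi:\cX\to V$ and $\Phi':\cX\to V'$ have the same kernel, then $U\Phi=\Phi'$ for some unitary $U:V\to V'$.
\end{lemma}
\begin{proof}
In $V\oplus V'$, every vector $(\Phi(x),\Phi'(x))$ is orthogonal to every vector $(\Phi(y),-\Phi'(y))$. Let $P$ be the orthogonal projection onto the closed span of the first family. The reflection $2P-I$ fixes the first family and negates the second. Adding the two vectors at $y=x$ shows that it sends $(\Phi(x),0)$ to $(0,\Phi'(x))$. Being unitary, it maps the closed span $V\oplus0$ onto the closed span $0\oplus V'$. Let $U$ be this restriction.
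\end{proof}

\subsection{Unitarization}

This is the only step that uses compactness of the group.

\begin{lemma}\label{lem:unitary}
Let a compact group $G$ act on a Hilbert space $V$ by bounded linear operators, with $g\mapsto gv$ continuous for each $v$. Then $V$ has an invariant inner product whose norm is equivalent to the given one.
\end{lemma}
\begin{proof}
Orbits are compact, so uniform boundedness gives $c\ge1$ with $\|gv\|^2\le c\|v\|^2$ for all $g,v$. Let $Q$ be the set of quadratic forms $q$ on $V$ such that
\[
c^{-1}\|v\|^2\le q(gv)\le c\|v\|^2\qquad\text{for all }g,v.
\]
It contains $\|\cdot\|^2$. By polarization, pointwise limits of quadratic forms are quadratic forms, so $Q$ is compact in the pointwise topology by Tychonoff's theorem. Each $q\in Q$ is the square of an equivalent norm, and hence continuous. We may therefore define the invariant function
\[
q^*(v)=\max_{g\in G}q(gv).
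\]
Choose $q\in Q$ with $q^*$ minimal in the pointwise order. Zorn's lemma allows this: for a chain $(q_i^*)$, the sets $\{p\in Q:p^*\le q_i^*\}$ are non-empty, closed and nested, so they have a common point.

We claim that $q=q^*$, which proves the lemma. Suppose that $q(v)<q^*(v)$ for some $v$. The open sets $O_h=\{g:q(hgv)<q^*(v)\}$ cover $G$, since $g\in O_{g^{-1}}$. Take a finite subcover $O_{h_1},\dots,O_{h_n}$ and put
\[
p(w)=\frac1n\sum_{i=1}^n q(h_iw).
\]
Then $p\in Q$ and $p^*\le q^*$. For each $g$, all the numbers $q(h_igv)$ are at most $q^*(v)$ and one is smaller, so $p(gv)<q^*(v)$. As the maximum over $g$ is attained, $p^*(v)<q^*(v)$. This contradicts minimality.
\end{proof}

\subsection{The correspondence}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{(b)} The kernel of a unitary feature is invariant, and a unitary $G$-isomorphism does not change it. Injectivity is Lemma \ref{lem:reflection}. For surjectivity, write an invariant kernel as $K_\Phi$ by Lemma \ref{lem:squares}. The spanning maps $\Phi$ and $x\mapsto\Phi(g\circ x)$ have the same kernel, so Lemma \ref{lem:reflection} gives a unitary $M(g)$ with $M(g)\Phi(x)=\Phi(g\circ x)$. The identities $M(e)=I$ and $M(gh)=M(g)M(h)$ hold on $\Phi(\cX)$, and hence on $V$.

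\emph{(a)} By (\ref{eq:J}), an injective linear map carries a unitary feature to $x\mapsto K(x,\cdot)$. So the feature is non-trivial exactly when its kernel is. With (b), this proves the ``if'' direction. Since $G$-isomorphisms preserve non-triviality, it also proves the last sentence of the theorem. Conversely, let $\delta(x,y)$ be $1$ for $x=y$ and $0$ otherwise. This is an invariant kernel. Every map from $\cX$ to a vector space is $x\mapsto\delta(x,\cdot)\in F$ followed by a linear map. So if some such map is non-trivial, then $\delta$ is.

\emph{(c)} By (b), it suffices to show that unitary features $\Phi,\Phi'$ are $G$-isomorphic exactly when their kernels $K,K'$ are equivalent. If $T\Phi=\Phi'$ with $T$ bounded, then $K'(a,a)\le\|T\|^2K(a,a)$ for all $a\in F$. Conversely, if $cK-K'$ is a kernel, write it as $K_\Psi$ by Lemma \ref{lem:squares}. The maps $\sqrt c\,\Phi$ and $(\Phi',\Psi)$ have the same kernel. By Lemma \ref{lem:reflection}, an isometry defined on $V$ carries the first to the second. Its first component, multiplied by $\sqrt c$, is a bounded $T$ with $T\Phi=\Phi'$. Now apply both implications with $\Phi$ and $\Phi'$ exchanged as well. The operators obtained in the two directions are mutually inverse, because the features are spanning.

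\emph{(d)} Lemma \ref{lem:unitary} makes a continuous feature unitary, with the identity map of $V$ as the $G$-isomorphism. Continuity is preserved by $G$-isomorphisms, so it remains to consider a unitary feature with kernel $K$. If the feature is continuous, so is $g\mapsto K(g\circ x,y)=\langle M(g)\Phi(x),\Phi(y)\rangle$. If $K$ is orbit-continuous, then
\[
\|M(g)\Phi(x)-M(h)\Phi(x)\|^2=2K(x,x)-2K(g\circ x,h\circ x)\longrightarrow0\qquad(g\to h).
\]
Since the $M(g)$ are isometries, each map $g\mapsto M(g)v$ is a uniform limit of linear combinations of the maps $g\mapsto M(g)\Phi(x)$. It is therefore continuous.
\end{proof}

\end{document}
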